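# On the Morita argument beyond replica symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which moments of the Sherrington–Kirkpatrick partition function give the quenched free energy after conditioning on a few matrix-vector products. At every temperature and every non-zero field, conditioning on a TAP iteration makes all negative and all sufficiently small positive moments exact, in the limit of many steps. For $\beta>1$ and small field, a positive exponent can be made exact if and only if it is at most the mass of the Parisi measure at the bottom of its support. The first moment can fail inside the de Almeida–Thouless region, for every choice of $o(N)$ products.

---

Let $J$ be a symmetric $N\times N$ matrix whose entries $J_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. Write $\langle x,y\rangle:=N^{-1}\sum_ix_iy_i$ and $\|x\|^2:=\langle x,x\rangle$. For $\beta>0$ and $h\in\mathbb R$, put
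$$H(\sigma):=N\Big[\frac\beta2\langle\sigma,J\sigma\rangle+h\langle\sigma,\mathbf 1\rangle\Big],\qquad Z_N:=2^{-N}\sum_{\sigma\in\{-1,1\}^N}e^{H(\sigma)} .$$
Let $F:=\lim N^{-1}\log Z_N$. For a $\sigma$-field $\mathcal G$ and $\theta\ne0$, define
$$F_\theta(\mathcal G):=\frac1{\theta N}\log\mathbb E\big(Z_N^\theta\mid\mathcal G\big).$$

The **Morita argument** looks for a small $\mathcal G$ with $F_1(\mathcal G)\approx F$. Bolthausen [B2] showed that the TAP iterates of [B1] provide one for small $\beta$. With a truncation, Brennecke and Yau [BY] reached a larger part of the replica symmetric phase. For the perceptron, see [DS, BNSX]. In [B3], Bolthausen names the restriction to replica symmetry as the main shortcoming of the method. He also expects the first moment to be correct up to the de Almeida–Thouless (AT) line; see [B2, Remark 10] as well.

We let the exponent vary: *for which $\theta$ can conditioning give $F_\theta(\mathcal G)\approx F$?*

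The answer involves the Parisi measure. For a distribution function $\nu$ on $[0,1]$, let $u^\nu$ solve
$$\partial_su+\tfrac{\beta^2}2\big(\partial_x^2u+\nu(s)(\partial_xu)^2\big)=0,\qquad u(1,x)=\log\cosh x .$$
By [G, T1],
$$F=\min_\nu\Big[u^\nu(0,h)-\frac{\beta^2}2\int_0^1s\nu(s)\,ds\Big],\tag{1}$$
and the minimizer $\zeta(s)=\mu[0,s]$ is unique [AC2]. With $Z$ a standard Gaussian, put
$$u:=u^\zeta,\qquad q:=\min\operatorname{supp}\mu,\qquad f:=\partial_xu(q,\cdot),\qquad Y:=h+\beta\sqrt q\,Z,\qquad b:=Ef'(Y).$$
Starting from $m^{[0]}:=0$ and $m^{[1]}:=\sqrt q\,\mathbf 1$, iterate coordinatewise
$$m^{[t+1]}:=f\big(h+\beta Jm^{[t]}-\beta^2b\,m^{[t-1]}\big).\tag{2}$$
If $\mu=\delta_q$, then $f=\tanh$ and this is Bolthausen's iteration. The general form was used by Sellke [S], at zero temperature, to find the root of the ultrametric tree.

An **exploration** of length $k$ is a sequence $v^1,\dots,v^k\in\mathbb R^N$ in which $v^s$ is a measurable function of $Jv^1,\dots,Jv^{s-1}$. Its $\sigma$-field is $\sigma(Jv^1,\dots,Jv^k)$. By convention, a vector in the span of its predecessors is replaced by the first coordinate vector outside that span. Let $\mathcal G_t$ be the $\sigma$-field of the exploration $m^{[1]},\dots,m^{[t]}$.

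**Theorem 1.** *For every $\beta>0$ and $h\neq0$ there are $\theta_0>0$ and $C$ such that, for all $\theta\in(-\infty,\theta_0]\setminus\{0\}$ and $t\ge2$,*
$$\limsup_{N\to\infty}\mathbb E\,|F_\theta(\mathcal G_t)-F|\le C(1+|\theta|)\,t^{-1/2}.$$

**Remark:** Without conditioning, $\lim F_\theta$ for $0<\theta<1$ is the minimum (1) restricted to $\nu\ge\theta$ [T2, CGKLM]. This exceeds $F$ whenever $h\ne0$. Boursier [Bo] bounds conditional exponential moments of the maximal TAP free energy in the band above a prescribed ancestor. Theorem 1 concerns the whole partition function, with no band and no truncation.

The next result limits every exploration. It uses the condition
$$[q,q']\subset\operatorname{supp}\mu\quad\text{for some }q'>q.\tag{I}$$
The AT line is the set where $\beta^2E\cosh^{-4}(h+\beta\sqrt rZ)=1$, with $r=E\tanh^2(h+\beta\sqrt rZ)$.

**Theorem 2.** *Let $\mathcal G$ come from explorations of length $o(N)$, and put $F_\theta^-:=\liminf_N\mathbb EF_\theta(\mathcal G)$.*

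*a) If (I) holds and $\theta>\mu(\{q\})$, then $F_\theta^->F$.*

*b) If $0<\theta\le1$, then $F_\theta^-\ge\theta\beta^2/4$.*

*c) Every point of the AT line with $h\ne0$ and $\beta^2<5/4$ has a neighborhood in which $F_1^->F$.*

**Remark:** We have $F\le|h|+\beta$. For $h=\beta^{3/2}$, the AT expression is at most $\beta^2(2e^{-\beta/8}+16e^{-2h})$, which tends to $0$ as $\beta\to\infty$. So by b), every fixed $\theta>0$ fails somewhere deep inside the AT region. Both b) and c) disprove Bolthausen's expectation. (The $\sigma$-fields of [B2] also see an independent antisymmetric matrix, which does not change $F_\theta$.)

Call $\theta>0$ **attainable** if, for each $\varepsilon>0$, explorations of some fixed length give $\limsup_N\mathbb E|F_\theta(\mathcal G)-F|\le\varepsilon$.

**Theorem 3.** *For every $\beta>1$ there is $h_0>0$ such that, for $|h|<h_0$, an exponent $\theta>0$ is attainable if and only if $\theta\le\mu(\{q\})$. For $h=0$, none is attainable.*

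The proof of Theorem 3 uses Lopatto's theorem [L1]: *for $h=0$ and $\beta>1$, $\operatorname{supp}\mu=[0,q_\beta]$ with $q_\beta>0$.*

## The Parisi measure

We use the following facts from [AC1, AC2, JT1, JT2]. Each $u^\nu$ is even in $x$, with $|\partial_xu^\nu|<1$ and $0<\partial_x^2u^\nu\le1$. Its $x$-derivatives of order $j\ge1$ are continuous and bounded in terms of $j$ and $\beta$, and Itô's formula applies. The map $\nu\mapsto u^\nu$ is Lipschitz from $L^1$ to the supremum norm.

Write $u_j:=\partial_x^ju$, and let
$$dX_s=\beta^2\zeta(s)u_1(s,X_s)\,ds+\beta\,dB_s,\quad X_0=h,\qquad\alpha_s:=u_1(s,X_s),\qquad\Gamma(s):=E\alpha_s^2 .$$
Every point of $\operatorname{supp}\mu$ minimizes $I(s):=\int_s^1(\Gamma(r)-r)\,dr$. In particular $1\notin\operatorname{supp}\mu$, and
$$\Gamma(s)=s,\qquad\Gamma'(s)\le1\qquad\text{on }\operatorname{supp}\mu.\tag{3}$$

Evaluating at $(s,X_s)$, put $\chi(s):=Eu_2$ and $L(s):=E[u-X_s\alpha_s]$. Itô's formula gives $d\alpha=\beta u_2\,dB$ and, for right derivatives,
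$$\Gamma'=\beta^2Eu_2^2,\quad\Gamma''=\beta^4E[u_3^2-2\zeta u_2^3],\quad\chi'=-\zeta\Gamma',\quad L'=-\beta^2\chi-\tfrac{\beta^2}2\zeta\Gamma.\tag{4}$$
Since $\zeta=0$ on $[0,q)$, $X_q$ has the law of $Y$, and
$$F=Eu(q,Y)-\frac{\beta^2}2\int_q^1s\zeta(s)\,ds.\tag{5}$$

The following lemma is part of the usual Parisi picture; see [L2] for the structure of $\mu$ in a field.

**Lemma 1.** *If $h\ne0$, then $q>0$ and $\mu(\{q\})>0$. Under (I),*
$$\beta^2Ef'(Y)^2=1,\qquad\mu(\{q\})=\frac{Ef''(Y)^2}{2Ef'(Y)^3}.$$

*Proof.* For $h\ne0$ we have $\Gamma(0)=u_1(0,h)^2>0$, so $q>0$. If $\mu(\{q\})=0$, then support points accumulate at $q$, while $\Gamma''(q)=\beta^4Ef''(Y)^2>0$. So $\Gamma$ is strictly convex just to the right of $q$, contradicting (3). Under (I), $\Gamma'(q)=1$ and $\Gamma''(q)=0$; now use (4). ∎

Call a pair $(f,q)$ *admissible* if $q>0$, $f:\mathbb R\to[-1,1]$ is non-constant and smooth with bounded derivatives, and
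$$Ef(Y)^2=q,\qquad\beta^2Ef'(Y)^2\le1,\qquad\text{where }Y=h+\beta\sqrt qZ.$$
By (3), our pair is admissible when $q>0$.

For centered jointly Gaussian $Z_1,Z_2$ with variances $q$ and covariance $\rho$, the Hermite expansion gives
$$\psi(\rho):=Ef(h+\beta Z_1)f(h+\beta Z_2)=\sum_{j\ge0}\frac{\beta^{2j}}{j!}\big(Ef^{(j)}(Y)\big)^2\rho^j.\tag{6}$$
Thus $\psi(q)=q$ and $\psi'(q)\le1$. Put $g(\rho):=\psi(\rho)-\rho$.

**Lemma 2.** *For an admissible pair, $\kappa:=\inf_{-q\le\rho<q}g(\rho)/(q-\rho)^2$ is positive. If $0\le p<q$ and $-q\le\rho\le(p+q)/2$, then*
$$\int_p^qg(s)\,ds\le\tfrac32(q-p)\,g(\rho).$$

*Proof.* By (6), $g$ is non-increasing on $[-q,q]$. It is strictly convex on $[0,q]$ with $g''(q)>0$, because $f$ is not affine. Hence $\kappa>0$.

Put $G(x):=g(q-x)$ and $\Delta:=q-p$. On $[0,q]$, $G'$ is concave and non-negative. So $G'(2x)\le2G'(x)$, and therefore $G(\Delta)\le4G(\Delta/2)$. By convexity,
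$$\int_0^\Delta G\le\tfrac\Delta4\big(2G(\Delta/2)+G(\Delta)\big)\le\tfrac32\Delta\,G(\Delta/2)\le\tfrac32\Delta\,g(\rho).\qquad∎$$

## Explorations and the TAP iteration

We recall the conditioning of [B1, B2]. Let $\phi^1,\dots,\phi^k$ be the Gram–Schmidt vectors of an exploration. Let $P_s$ be the projection onto the span of the first $s$ of them, and $P:=P_k$.

By orthogonal invariance and induction, given the first $s$ products, $P_s^\perp JP_s^\perp$ has the law of $P_s^\perp WP_s^\perp$, with $W$ an independent copy of $J$. After adding independent noise in the range of $P_{s-1}$, we can therefore write
$$P_{s-1}^\perp J\phi^s=P_s^\perp\xi^s+\sqrt2\,\langle\phi^s,\xi^s\rangle\phi^s .$$
Here the $\xi^s$ are i.i.d. standard Gaussian vectors, and $\phi^s$ is a function of $\xi^1,\dots,\xi^{s-1}$. With $(x\otimes y)z:=\langle y,z\rangle x$, we get
$$J=A+P^\perp WP^\perp,\quad A=\sum_{s\le k}(\phi^s\otimes\eta^s+\eta^s\otimes\phi^s),\quad\eta^s:=P_s^\perp\xi^s+\tfrac1{\sqrt2}\langle\phi^s,\xi^s\rangle\phi^s.\tag{7}$$
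The $\eta^s$ are measurable with respect to the exploration, and $W$ is independent of it.

Below, $o(1)$ denotes a number or vector tending to $0$ in probability as $N\to\infty$. For fixed $k$ we have $\eta^s=\xi^s+o(1)$. For $c\in\mathbb R^k$ we write $c\cdot\xi:=\sum_sc_s\xi^s$, and similarly $c\cdot\phi$ and $c\cdot\eta$. The laws of large numbers that we use for functions of $c\cdot\xi$ hold uniformly over bounded $c$, so they apply to random $c$.

**Lemma 3.** *Run (2) with an admissible pair. Let $\gamma^t:=(\langle m^{[t]},\phi^s\rangle)_s$, $\rho_1:=\sqrt q\,Ef(Y)$ and $\rho_{t+1}:=\psi(\rho_t)$. Then $0\le q-\rho_t\le C/t$, and up to $o(1)$,*
$$m^{[t+1]}=f(h+\beta\gamma^t\cdot\xi),\qquad\|m^{[t]}\|^2=q,\qquad\langle m^{[t]},m^{[t+1]}\rangle=\rho_t,$$
$$N^{-1}H(m^{[t+1]})=E[Yf(Y)]-\beta^2b\,(q-\rho_t).$$

*Proof.* We use induction on $t$. The representation of $m^{[t]}$ and Gaussian integration by parts give $\|m^{[t]}\|^2=q+o(1)$ and $\langle m^{[t]},\xi^s\rangle=\beta b\gamma^{t-1}_s+o(1)$. Both statements are trivial for $t=1$. By (7),
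$$Jm^{[t]}=\gamma^t\cdot\xi+\beta b\,m^{[t-1]}+o(1),$$
which gives the representation of $m^{[t+1]}$. The other limits follow from the law of large numbers and $E[Yf(Y)]=hEf(Y)+\beta^2bq$. Finally, $x_t:=q-\rho_t$ satisfies $0\le x_{t+1}\le x_t-\kappa x_t^2$. ∎

## A conditional Guerra bound

Fix an exploration of fixed length $k$ with $\sigma$-field $\mathcal G$, and let $\theta\in(0,1]$. Put $\zeta_\theta:=\max(\zeta,\theta)$ and $u^\theta:=u^{\zeta_\theta}$. For $c\in\mathbb R^k$ with $p:=\sum_sc_s^2<1$, put $y:=c\cdot\phi$ and $Y^c:=h+\beta c\cdot\xi$. For $v\in\mathbb R^N$, define
$$\Psi(c,v):=\frac1N\sum_iu^\theta(p,Y_i^c+v_i)-\langle v,y\rangle-\frac{\beta^2}2\int_p^1s\zeta_\theta(s)\,ds .$$
Let $Z_N(\Sigma)$ be the partition function restricted to $\Sigma\subset\{-1,1\}^N$.

**Lemma 4.** *Let $\varepsilon\le1$, and let $\Sigma$ and $v$ be $\mathcal G$-measurable. Suppose that $\|P\sigma-y\|\le\varepsilon$ and $|\langle\sigma-y,v\rangle|\le2\beta^2\varepsilon$ for all $\sigma\in\Sigma$. Then, with $C=C(\beta)$,*
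$$\frac1{\theta N}\log\mathbb E\big(Z_N(\Sigma)^\theta\mid\mathcal G\big)\le\Psi(c,v)+C\varepsilon+o(1).$$

*Proof.* We replace $\zeta_\theta$ by a step function $\nu$, equal to $\nu_l$ on $[s_l,s_{l+1})$, where
$$p=s_0<\dots<s_n=1,\qquad\theta=\nu_0<\dots<\nu_{n-1}<1.$$
The errors below do not depend on $\nu$ or $\theta$. The lemma then follows by $L^1$-approximation at fixed $N$, and by continuity if $\theta=1$.

Put $\Lambda:=\beta^2\int_p^1\nu$ and $x:=Y^c+v$. By (7), uniformly on $\Sigma$,
$$\tfrac\beta2\langle\sigma,A\sigma\rangle+h\langle\sigma,\mathbf 1\rangle\le\langle\sigma,x+\Lambda y\rangle-\langle v,y\rangle-\Lambda p+C\varepsilon+o(1).\tag{8}$$
So we have to bound the $\theta$-th moment, over $W$ only, of
$$Z'(W):=2^{-N}\sum_{\sigma\in\Sigma}\exp N\Big[\langle\sigma,x+\Lambda y\rangle+\frac\beta2\langle P^\perp\sigma,WP^\perp\sigma\rangle\Big].$$

We use Guerra's interpolation, in the form for fractional moments of [T2, CGKLM]. Let $(w_a)_{a\in\mathbb N^n}$ be a Ruelle cascade with parameters $\nu_0,\dots,\nu_{n-1}$. Put $r=r(a,a'):=s_l-p$, where $l$ is the length of the common initial segment of $a$ and $a'$. Take independent copies $W^1,W^2,\dots$ of $W$. Take also independent centered Gaussian fields $z_1(a),\dots,z_N(a)$ with covariance $\beta^2r$, and $z_0(a)$ with covariance $N\beta^2r^2/2$. We compare
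$$U_1(\sigma,a):=\frac{N\beta}2\langle P^\perp\sigma,W^{a_1}P^\perp\sigma\rangle+z_0(a),\qquad U_0(\sigma,a):=\sum_iz_i(a)(\sigma_i-y_i).$$
The covariance of $U_1$ minus that of $U_0$ vanishes if $a_1\ne a_1'$. Otherwise it equals
$$\frac{N\beta^2}2\Big[\big(\langle P^\perp\sigma,P^\perp\sigma'\rangle-r\big)^2-2r\langle P\sigma-y,P\sigma'-y\rangle\Big].$$
This is at least $-N\beta^2\varepsilon^2$, and on the diagonal it is at most $2N\beta^2\varepsilon^2$. Gaussian interpolation therefore gives $\varphi_1\le\varphi_0+2\beta^2\varepsilon^2$, where
$$\varphi_j:=\frac1NE\log\sum_aw_a\,2^{-N}\sum_{\sigma\in\Sigma}e^{N\langle\sigma,x+\Lambda y\rangle+U_j(\sigma,a)} .$$

Such expectations are computed by applying $\nu_l^{-1}\log E\exp(\nu_l\,\cdot)$ level by level [P, Theorem 2.9]. This gives
$$\varphi_1=\frac1{\theta N}\log EZ'(W)^\theta+\frac{\beta^2}2\int_p^1(s-p)\nu(s)\,ds .$$
In $\varphi_0$, extend the sum to all $\sigma$, so that it factorizes over the sites. At level $l$, the term $-y_iz_i(a)$ shifts the field by $-\beta^2\nu_l(s_{l+1}-s_l)y_i$ and adds $\beta^2\nu_l(s_{l+1}-s_l)y_i^2/2$. The total shift is $-\Lambda y_i$. Hence
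$$\varphi_0\le\frac1N\sum_iu^\nu(p,x_i)+\frac{\Lambda p}2 .$$
On combining these relations with (8), the terms $\Lambda p$ cancel and the claim follows. ∎

## The Curie–Weiss terms

The coordinates of $c$ are the Curie–Weiss variables of [B2, B3]. For each $c$ we need a multiplier $v$ for which $\Psi(c,v)$ is at most about $F$. In this section $0<\theta\le\mu(\{q\})$, so that $\zeta_\theta=\theta$ on $[0,q)$ and $\zeta_\theta=\zeta$ on $[q,1]$.

**Lemma 5.** *If $p\ge q$ and all $c_s\ne0$, there is a $\mathcal G$-measurable $v$ in the range of $P$ with $\|v\|\le\beta^2$ and $\Psi(c,v)\le F+o(1)$.*

*Proof.* Let $p_j:=\sum_{s\le j}c_s^2$. By inserting independent bridges, construct an $N$-dimensional Brownian motion with $B_{p_j}-B_{p_{j-1}}=c_j\xi^j$. For $s\in(p_{j-1},p_j]$, put $a_s:=\sum_{r\le j}c_r\phi^r$. This process is adapted, and $\langle a_s,y\rangle=\|a_s\|^2=p_j\ge s$.

Take $v:=\beta^2\int_0^p\zeta(s)a_s\,ds$. Apply Itô's formula to $u$ along each coordinate of $h+\beta B_s+\beta^2\int_0^s\zeta a$. The averaged martingale part has variance at most $\beta^2/N$, and $2au_1-u_1^2\le a^2$. Hence
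$$\frac1N\sum_iu(p,Y_i^c+v_i)\le u(0,h)+\frac{\beta^2}2\int_0^p\zeta(s)\|a_s\|^2ds+o(1).$$
Now subtract $\langle v,y\rangle=\beta^2\int_0^p\zeta(s)\|a_s\|^2ds$, and use $\|a_s\|^2\ge s$ and (1). ∎

For $p<q$, the annealing on $[p,q]$ raises the bound, and the multiplier has to compensate. The following one-site inequality measures both effects.

**Lemma 6.** *Let $0\le p<q$, $\Delta:=q-p$ and $\lambda:=\theta\beta^2\sup f'$, and suppose $\lambda\Delta<1$. Let $Y'\sim\mathcal N(h,\beta^2p)$, let $M$ be a bounded random variable, and let $B$ be a Brownian motion independent of $(Y',M)$. Put $\alpha_s:=u_1(s,Y'+\beta(B_s-B_p))$ for $s\in[p,q]$. Then*
$$Eu^\theta(p,Y'-\theta\beta^2\Delta M)-\frac{\beta^2}2\int_p^1s\zeta_\theta\,ds\le F+\frac{\theta\beta^2}2\Big\{\int_p^qg-2\Delta E[\alpha_pM]+\frac{\lambda\,ED^2}{1-\lambda\Delta}\Big\},$$
*where $D:=\int_p^q(\alpha_s-M)\,ds$.*

*Proof.* Start $d\tilde X=\theta\beta^2a_s\,ds+\beta\,dB$, with $a_s:=\partial_xu^\theta(s,\tilde X_s)$, from $\tilde X_p=Y'-\theta\beta^2\Delta M$. By Itô's formula,
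$$Eu^\theta(p,\tilde X_p)=Eu(q,\tilde X_q)-\frac{\theta\beta^2}2\int_p^qEa_s^2\,ds .$$
Realize $Y$ as $Y'+\beta(B_q-B_p)$, and put $e_s:=a_s-M$. Then $\tilde X_q=Y+\theta\beta^2\int_p^qe$. The process $\alpha$ is a martingale with $\alpha_q=f(Y)$ and $E\alpha_s^2=\psi(s)$. Taylor's formula for $u(q,\cdot)$ gives
$$Eu^\theta(p,\tilde X_p)\le Eu(q,Y)+\frac{\theta\beta^2}2E\Big\{\int_p^q\big[2\alpha_se_s-(e_s+M)^2\big]ds+\lambda\Big(\int_p^qe\Big)^2\Big\}.$$
The integrand in square brackets equals $\alpha_s^2-2\alpha_sM-(a_s-\alpha_s)^2$. With $R:=\int_p^q(a-\alpha)$, we have
$$-\int_p^q(a-\alpha)^2+\lambda\Big(\int_p^qe\Big)^2\le-\frac{R^2}\Delta+\lambda(D+R)^2\le\frac{\lambda D^2}{1-\lambda\Delta}.$$
Together with (5), this is the claim. ∎

## Proof of Theorem 1

Put
$$\theta_0:=\min\Big\{\mu(\{q\}),\ \frac1{2\beta^2},\ \frac\kappa{16\beta^2}\Big\},\qquad\varepsilon_t:=\sqrt{2(q-\rho_{t-1})}\le Ct^{-1/2}.$$
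By Lemmas 1 and 2, $\theta_0>0$.

**Positive exponents.** Let $0<\theta\le\theta_0$. Choose a finite $\varepsilon$-net of the unit ball of $\mathbb R^t$, consisting of interior points with non-zero coordinates. The sets $\Sigma_c:=\{\sigma:\|P\sigma-c\cdot\phi\|\le\varepsilon\}$ cover $\{-1,1\}^N$. Every $v$ in the range of $P$ with $\|v\|\le\beta^2$ is allowed in Lemma 4. For $p\ge q$ we take $v$ from Lemma 5.

For $p<q$, take $v:=-\theta\beta^2\Delta\,m^{[t]}$. Let $\gamma$ be $\gamma^{t-1}$ rescaled to length $\sqrt q$, and let $\rho$ be the scalar product of $c$ and $\gamma$. Then $\rho\le\sqrt{pq}\le(p+q)/2$, so $\Delta\le2(q-\rho)$. By Lemma 3, $m^{[t]}=f(h+\beta\gamma\cdot\xi)+o(1)$, and
$$\langle m^{[t]},y\rangle\le\langle m^{[t-1]},y\rangle+\|m^{[t]}-m^{[t-1]}\|=\rho+\varepsilon_t+o(1).$$

Apply the uniform law of large numbers. Then use Lemma 6, for each fixed value of $\gamma$, with $(Y',M)$ one coordinate of $(Y^c,f(h+\beta\gamma\cdot\xi))$. Here $E\alpha_sM=\psi(\rho)\ge\rho$, so
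$$E(\alpha_s-M)^2=\psi(s)-2\psi(\rho)+q\le2(q-\rho).$$
Since $\lambda\le\theta\beta^2\le1/2$,
$$\frac{\lambda\,ED^2}{1-\lambda\Delta}\le4\theta\beta^2\Delta^2(q-\rho)\le8\theta\beta^2\Delta(q-\rho)^2\le\tfrac12\Delta\,g(\rho).$$
Lemma 2 now gives
$$\Psi(c,v)-F\le\frac{\theta\beta^2}2\Big\{\int_p^qg-2\Delta\,g(\rho)+\tfrac12\Delta\,g(\rho)\Big\}+\beta^2\varepsilon_t+o(1)\le\beta^2\varepsilon_t+o(1).$$

As $Z_N^\theta\le\sum_cZ_N(\Sigma_c)^\theta$ and $\varepsilon$ is arbitrary, $F_\theta(\mathcal G_t)\le F+\beta^2\varepsilon_t+o(1)$. Moreover, for every exploration and $0<\theta\le1$,
$$N^{-1}\mathbb E(\log Z_N\mid\mathcal G)\le F_\theta(\mathcal G)\le|h|+\beta\|J\|_{\rm op}+\beta^2/4.\tag{9}$$
The left side tends to $F$ in $L^1$, and the right side is uniformly integrable. This proves the theorem for $\theta>0$.

**Negative exponents.** We use Ehrhard's inequality as in [PV]. It implies that a convex function of a Gaussian vector has the law of a convex non-decreasing function of $Z$. Given $\mathcal G_t$, $\log Z_N$ is convex in $W$. Taking a supporting line at $0$, we see that it stochastically dominates $N\mathsf m+\mathsf sZ$, where $N\mathsf m$ is its conditional median and $\mathsf s\ge0$.

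It follows that $F_{\theta_0}(\mathcal G_t)\ge\mathsf m+\theta_0\mathsf s^2/(2N)$. So for $\theta<0$,
$$N^{-1}\mathbb E(\log Z_N\mid\mathcal G_t)\ge F_\theta(\mathcal G_t)\ge\mathsf m-\frac{|\theta|\mathsf s^2}{2N}\ge\mathsf m-\frac{|\theta|}{\theta_0}\big(F_{\theta_0}(\mathcal G_t)-\mathsf m\big).$$
By Gaussian concentration, $\mathsf m\to F$ in $L^1$. ∎

## Exponents above the atom

We prove Theorem 2 a). The exploration is continued by an incremental scheme like Montanari's [M], and the law of the new Gaussian vectors is tilted. The steps have finite size. This costs an amount proportional to $\zeta$, while the tilt gains the same amount with $\theta$ in place of $\zeta$.

We need the following consequence of [CPS, Theorem 1]. *For all $\varepsilon,C>0$ and large $N$, with probability at least $1-e^{-CN}$, every $m\in[-1,1]^N$ satisfies, with $r=\|m\|^2$,*
$$\frac{\log Z_N}N\ge\frac{H(m)}N+\inf_\nu\Big\{\frac1N\sum_i\inf_x\big[u^\nu(r,x)-m_ix\big]-\frac{\beta^2}2\int_r^1s\nu\,ds\Big\}-\varepsilon.\tag{10}$$
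The field term can be included because the many replicas used in [CPS] have their barycenter close to $m$.

**The tilt.** For $\theta>0$, enlarging $\mathcal G$ can only decrease $\mathbb EF_\theta(\mathcal G)$, by Jensen's inequality. If $q>0$, we may thus assume that the exploration starts with $t$ steps of (2). Write $m:=m^{[t]}=f(\mathbf Y)$, where $\mathbf Y$ is the argument in (2). Its empirical law tends to that of $Y$. If $q=0$, then $h=0$, and we take $m=\mathbf Y=0$ and $\rho_{t-1}=0$. Let $k=o(N)$ be the total length, and condition on $\mathcal G$.

Choose $q'$ in (I) with $\zeta(q')<\theta$. Take a partition $q=s_0<\dots<s_n=q'$, and write $\delta_j=c_j^2:=s_j-s_{j-1}$. For an $N$-dimensional Brownian motion $B$, solve coordinatewise
$$dX=\beta^2\zeta\alpha_s\,ds+\beta(dB-v_s\,ds),\qquad X_q=\mathbf Y,\qquad\alpha_s:=u_1(s,X_s).$$
Here $v:=0$ on $[s_0,s_1]$ and, with $d_j:=\alpha_{s_j}-\alpha_{s_{j-1}}$,
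$$v_s:=\theta\beta\frac{c_j}{c_{j+1}}\Big(\alpha_s-\alpha_{s_j}+\frac{d_j}{\sqrt2}\Big),\qquad s\in(s_j,s_{j+1}],\quad1\le j<n .$$

Continue the Gram–Schmidt procedure with $d_1,\dots,d_{n-1}$. Put $\xi^{k+j}:=(B_{s_{j+1}}-B_{s_j})/c_{j+1}$, and define $J$ by (7), with an independent $W$. Since $d_j$ is known at time $s_j$, this matrix has the correct conditional law given $\mathcal G$.

Let $\mathbb Q$ be the Girsanov measure under which $B-\int v\,ds$ is a Brownian motion. Its relative entropy is $\mathcal H=\frac N2\mathbb E_{\mathbb Q}\int\|v_s\|^2ds=O(N)$. The entropy inequality, applied conditionally on $\mathcal G$, gives
$$\mathbb EF_\theta(\mathcal G)\ge\frac1N\mathbb E_{\mathbb Q}\log Z_N-\frac{\mathcal H}{\theta N}.\tag{11}$$

**The energy.** Under $\mathbb Q$, given $\mathcal G$, the coordinates of $X$ are independent Parisi diffusions. Each $d_j$ has independent, centered, bounded coordinates. Hence $\|P_kd_j\|$, $\langle d_j,Jm\rangle$ and $\langle d_j,\mathbf 1\rangle$ are $o(1)$. Since $\Gamma(s)=s$ on $[q,q']$, we also have $\langle d_i,d_j\rangle=\delta_j1_{i=j}+o(1)$. Thus $\phi^{k+j}=d_j/c_j+o(1)$.

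Put $m':=\alpha_{q'}=m+\sum_jd_j$. The term of (7) containing $W$ contributes $o(1)$ to $H(m')/N$, so
$$\frac{H(m')-H(m)}N=\beta\sum_{j<n}c_j\Big\langle\xi^{k+j},\ \alpha_{q'}-\alpha_{s_j}+\frac{d_j}{\sqrt2}\Big\rangle+o(1).$$
Let $\chi_j$ be the mean of $\chi$ over $[s_{j-1},s_j]$, and put $K:=\frac14\sum_{j<n}\delta_j(\delta_j+\delta_{j+1})$. The squared norm of $\alpha_s-\alpha_{s_j}+d_j/\sqrt2$ tends to $s-s_j+\delta_j/2$. The martingale property and the law of large numbers give
$$\frac{H(m')-H(m)}N\to\beta^2\sum_{j<n}c_jc_{j+1}\chi_{j+1}+2\theta\beta^2K,\qquad\frac{\mathcal H}{\theta N}\to\theta\beta^2K.\tag{12}$$

By (4), $\chi_j-\chi_{j+1}\le\zeta(q')(\delta_j+\delta_{j+1})/2$. Use this, $0<\chi\le1$, and $2c_jc_{j+1}=\delta_j+\delta_{j+1}-(c_j-c_{j+1})^2$. With $c_0=c_{n+1}:=0$, we obtain
$$\sum_{j<n}c_jc_{j+1}\chi_{j+1}\ge\int_q^{q'}\chi-\zeta(q')K-K',\qquad K':=\frac12\sum_{j=0}^n(c_j-c_{j+1})^2.\tag{13}$$

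**The free energy above $m'$.** Continue one coordinate of $X$ as a Parisi diffusion up to time $1$, and let $E'$ be the expectation given $X_{q'}$. For any $\nu$ and $x$, Itô's formula and then the tangent of $\log\cosh$ at $X_1$ give
$$\begin{aligned}u^\nu(q',x)&\ge E'\log\cosh\Big(x+\beta(B_1-B_{q'})+\beta^2\!\int_{q'}^1\nu\alpha\Big)-\frac{\beta^2}2\int_{q'}^1\nu E'\alpha_s^2\,ds\\&\ge u(q',X_{q'})+\alpha_{q'}(x-X_{q'})+\frac{\beta^2}2\int_{q'}^1(\nu-\zeta)E'\alpha_s^2\,ds .\end{aligned}$$
Average over the sites, using $\|m'\|^2=q'+o(1)$ and $|\partial_su^\nu|\le\beta^2$. Uniformly in $\nu$, the braces in (10) at $m'$ are at least
$$L(q')-\frac{\beta^2}2\int_{q'}^1s\zeta\,ds+\frac{\beta^2}2\int_{q'}^1(\nu-\zeta)(\Gamma(s)-s)\,ds-o(1).$$
The last integral equals $\int I(s\vee q')\,d\nu(s)-\min I\ge0$. By (4) and (5), the first two terms add up to
$$F-E[Yf(Y)]-\beta^2\int_q^{q'}\chi .$$

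Since $\mathcal H=O(N)$ and $C$ in (10) is arbitrary, (10) also holds with $\mathbb Q$-probability tending to one. We may pass to expectations, because $\log Z_N\ge\frac\beta2\operatorname{tr}J$ and, by the entropy inequality, $\mathbb E_{\mathbb Q}|\operatorname{tr}J|=O(\sqrt N)$. Lemma 3 and (11)–(13) yield
$$F_\theta^-\ge F+\beta^2\big[(\theta-\zeta(q'))K-K'-b(q-\rho_{t-1})\big].$$
Take $c_j$ proportional to $\min(j,n+1-j)$. Then $K$ is of order $n^{-1}$ and $K'$ is of order $n^{-2}$. Choosing first $n$ and then $t$ large makes the bracket positive. ∎

## The first moment

We prove Theorem 2 b) and c). Let $S(a):=\inf_x(\log\cosh x-ax)$. By (7),
$$\mathbb E(Z_N\mid\mathcal G)=2^{-N}\sum_\sigma\exp N\Big[\frac\beta2\langle\sigma,A\sigma\rangle+h\langle\sigma,\mathbf 1\rangle+\frac{\beta^2}4\|P^\perp\sigma\|^4\Big].$$
Let $m\in[-1,1]^N$ lie in the range of $P$, and apply Jensen's inequality under the product measure with mean $m$. Under this measure, $\|P^\perp\sigma\|^2$ has mean at least $1-\|m\|^2-k/N$. Also $\sum_i|A_{ii}|\le4k\|J\|_{\rm op}$, since $A$ has rank at most $2k$. Hence
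$$F_1(\mathcal G)\ge\frac{H(m)}N+\langle S(m),\mathbf 1\rangle+\frac{\beta^2}4\Big(1-\|m\|^2-\frac kN\Big)_+^2-\frac{2\beta k}N\|J\|_{\rm op}.\tag{14}$$

For $0<\theta\le1$, $Z_N^\theta$ is at least the partition function at $(\theta\beta,\theta h)$. So b) follows from (14) with $m=0$.

For c), let $(f,r)$ be any admissible pair, and let the exploration start with its iteration. Lemma 3 and (14) give
$$F_1^-\ge T:=E\big[Yf(Y)+S(f(Y))\big]+\frac{\beta^2}4(1-r)^2,\qquad Y=h+\beta\sqrt rZ .$$
For $\tau<1/2$, let $f_\tau(x)$ be the maximizer of $a\mapsto xa+S(a)+\tau a^2$. With $w:=1-f_\tau^2$, we have
$$f_0=\tanh,\qquad f_\tau'=\frac w{1-2\tau w},\qquad\partial_\tau f_\tau=2f_\tau f_\tau'.$$

Fix a point of the AT line as in c), and let $r_0$ be its replica symmetric overlap. For $r$ near $r_0$, define $\tau(r)$ by $Ef_\tau(Y)^2=r$, so that $\tau(r_0)=0$. Write $f=f_{\tau(r)}$. Differentiating the defining equation at $r_0$ gives
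$$\beta^2Ew^2+(4\tau'-2\beta^2)Ef^2w=1.$$
As $\beta^2Ew^2=1$ there, $\tau'(r_0)=\beta^2/2$. Gaussian integration by parts also gives
$$T'(r)=\frac{\beta^2}2E[f'-w]-\tau=\tau\big(\beta^2E[wf']-1\big),$$
and, at $r_0$,
$$\frac d{dr}\beta^2E[wf']=\beta^4E\big[w^2(5f^2-1)\big],\qquad\frac d{dr}\beta^2Ef'^2=4\beta^4Ef^2w^2>0 .$$
Both differentiated quantities equal $1$ at $r_0$.

Now $\beta^{-2}=Ew^2\le1-r_0$, so $r_0<1/5$. Since $w^2$ decreases in $f^2$, we have $Ew^2f^2\le r_0Ew^2$. The first of the two derivatives is therefore negative. For $r$ slightly below $r_0$, it follows that $T'(r)<0$ and $\beta^2Ef'^2<1$.

So the pair is admissible, and $T(r)>T(r_0)\ge F$, because $T(r_0)$ is the functional in (1) at $\delta_{r_0}$. Keeping $r$ fixed and adjusting $\tau$, the strict inequalities persist for nearby $(\beta,h)$. ∎

## Small fields

We prove Theorem 3. Fix $\beta>1$. For $h=0$, condition (I) holds by [L1], and Lemma 1 gives $\mu(\{0\})=0$ because $f''(0)=0$. Theorem 2 a) settles this case. From now on $h\ne0$ is small.

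**Condition (I).** Start the Parisi diffusion from $x>0$ at time $s$. Since $du_3=-3\beta^2\zeta u_2u_3\,ds+\beta u_4\,dB$ and $u_3(\cdot,0)=0$,
$$u_3(s,x)=-2E\Big[e^{3\beta^2\int_s^1\zeta u_2}\,\frac{\tanh X_1}{\cosh^2X_1};\ X>0\text{ on }[s,1]\Big]\le0 .$$
In particular $\sup f'=f'(0)$.

While $X>0$, its drift lies in $[0,\beta^2]$. For $s\le1/2$ and $x\le1$, the driftless motion stays positive and ends in $[1,2]$ with probability at least a constant times $x$. On that event, $X$ stays positive and $X_1\in[1,2+\beta^2]$. Hence
$$u_4(s,0)\le-c(\beta)<0\qquad\text{for }s\le1/2.\tag{15}$$

On an interval where $\zeta$ is constant, Itô's formula gives
$$\Gamma'''=\beta^6E\big[u_4^2-12\zeta u_2u_3^2+6\zeta^2u_2^4\big].$$
We have $|u_3(s,x)|\le C|x|$ and $EX_s^2\le C(h^2+s)$. So by (15), there is $s_*\in(0,q_\beta)$ such that this expression is positive for $s\le s_*$ and small $h$.

Suppose $\operatorname{supp}\mu$ had a gap with both endpoints in $[0,s_*]$. Then $\Gamma'$ would be strictly convex on the gap and at most $1$ at its ends. This contradicts $\Gamma(s)=s$ at both ends.

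As $h\to0$, $\mu$ tends weakly to the zero-field Parisi measure, by compactness and uniqueness. By [L1], $q\to0$, and $\operatorname{supp}\mu$ meets $(s_*/2,s_*)$ for small $h$. Thus (I) holds, and Theorem 2 a) excludes every $\theta>\mu(\{q\})$.

**The size of the atom.** By (9) and monotonicity in $\theta$, it remains to attain $\theta=\mu(\{q\})$. In this paragraph, $h\to0$.

Lemma 1 gives $f'(0)\to1/\beta$, and so $Ef(Y)\sim h/\beta$. Since $g(q)=g'(q)=0$, we have $(Ef(Y))^2=g(0)=O(q^2)$. Thus $h^2=o(q)$. Let $\omega:=f'''(0)$, which stays away from $0$ by (15). Then
$$Ef'''(Y)\sim\omega,\qquad Ef''(Y)^2\sim\omega^2\beta^2q,\qquad\lambda=\theta\beta^2f'(0)\sim\tfrac12\omega^2\beta^6q,$$
where the last relation uses Lemma 1 again. For small $h$, therefore, $\lambda q<1$ and
$$\frac\lambda{1-\lambda q}\le\frac58\beta^6\big(Ef'''(Y)\big)^2q.\tag{16}$$

By (6), $-g'(s)\ge\frac12\beta^6(Ef'''(Y))^2(q^2-s^2)$ on $[0,q]$. For $0\le p<q$ and $\Delta=q-p$,
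$$\int_p^q(q-s)(q^2-s^2)\,ds=\tfrac23q\Delta^3-\tfrac14\Delta^4\ge\tfrac5{12}q\Delta^3 .$$
Together with (16), this gives
$$\Delta\,g(p)-\int_p^qg=-\int_p^q(q-s)g'(s)\,ds\ge\frac{\lambda\Delta^3}{3(1-\lambda q)}.\tag{17}$$

**A richer exploration.** We use an adaptive covering in the manner of Belius [Be]. Fix $\varepsilon\in(0,1)$, and start with $k_0:=1$ and $\phi^1:=\mathbf 1$. Given the first $k_l$ vectors, choose a finite $\varepsilon$-net $\mathcal C_l$ of the unit ball of $\mathbb R^{k_l}$ as before. Append the vectors
$$M^c:=u_1(p,h+\beta c\cdot\eta),\qquad c\in\mathcal C_l,\quad p=\textstyle\sum_sc_s^2,$$
so that $k_{l+1}=k_l+\#\mathcal C_l$. Stop after $n:=\lceil\varepsilon^{-2}\rceil$ rounds.

For each $\sigma$ there is $l<n$ with $\|(P_{k_{l+1}}-P_{k_l})\sigma\|\le\varepsilon$. Since $M^c$ lies in the range of $P_{k_{l+1}}$, the sets
$$\Sigma_{l,c}:=\big\{\sigma:\ \|P_{k_l}\sigma-c\cdot\phi\|\le\varepsilon,\ \ |\langle\sigma-c\cdot\phi,M^c\rangle|\le2\varepsilon\big\},\qquad l<n,\ c\in\mathcal C_l,$$
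cover $\{-1,1\}^N$. Each $\Sigma_{l,c}$ is measurable with respect to the first $k_l$ products, and we apply Lemma 4 to that shorter exploration.

For $p\ge q$ we use Lemma 5. For $p<q$, take $v:=-\theta\beta^2\Delta M^c$ and use Lemma 6 with $M=\alpha_p$. Then
$$E\alpha_pM=\psi(p),\qquad2\langle M^c,y\rangle\le\|M^c\|^2+\|y\|^2=\psi(p)+p+o(1).$$
Since $\psi'\le1$,
$$ED^2=\int_p^q\!\!\int_p^q\big(\psi(s\wedge s')-\psi(p)\big)\,ds\,ds'\le\frac{\Delta^3}3 .$$
By (17),
$$\Psi(c,v)-F\le\frac{\theta\beta^2}2\Big\{\int_p^qg-\Delta\,g(p)+\frac{\lambda\Delta^3}{3(1-\lambda q)}\Big\}+o(1)\le o(1).$$

By Markov's inequality, with probability at least $1-1/N$, passing to the final $\sigma$-field $\mathcal G$ multiplies the conditional expectation of $Z_N(\Sigma_{l,c})^\theta$ by at most $N$. Summing over the finitely many sets gives $F_\theta(\mathcal G)\le F+C\varepsilon+o(1)$. With (9), $\theta$ is attainable. ∎

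## Remarks

**a)** For $\beta^2\le1/33$ one has $\mu=\delta_q$ and $\kappa\ge(1-\beta^2)/2$, so $\theta_0=1$. This recovers the first moment estimate of [B2] for small $\beta$. In general, the Parisi formula is an input to our proofs.

**b)** By Markov's inequality, Theorem 1 gives, for $h\ne0$ and $x>0$,
$$\mathbb P\big(\log Z_N\ge N(F+x)\mid\mathcal G_t\big)\le\exp\big[-N\theta_0\big(x-Ct^{-1/2}-o(1)\big)\big].$$
So after conditioning, and as $t\to\infty$, the cost of an upper deviation is at least linear in its size.

**c)** The critical exponent is not always $\mu(\{q\})$. In the AT region this mass is $1$ [L3], while Theorem 2 shows that the critical exponent can be smaller. We have not determined it for general $(\beta,h)$. We also do not know whether the iteration (2) alone attains it in Theorem 3.

**d)** Nothing is proved here for the perceptron. Lemma 4 uses the convexity of the SK covariance, and would need a replacement.

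## References

- [AC1] A. Auffinger, W.-K. Chen, On properties of Parisi measures, Probab. Theory Relat. Fields 161 (2015).
- [AC2] A. Auffinger, W.-K. Chen, The Parisi formula has a unique minimizer, Commun. Math. Phys. 335 (2015).
- [Be] D. Belius, High temperature TAP upper bound for the free energy of mean field spin glasses, arXiv:2204.00681.
- [B1] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Commun. Math. Phys. 325 (2014).
- [B2] E. Bolthausen, A Morita type proof of the replica-symmetric formula for SK, arXiv:1809.07972.
- [B3] E. Bolthausen (joint with S. Nakajima), On the Gardner formula for the perceptron, talk, Luminy, 2018.
- [BNSX] E. Bolthausen, S. Nakajima, N. Sun, C. Xu, Gardner formula for Ising perceptron models at small densities, COLT 2022.
- [Bo] J. Boursier, Large deviations for the maximum of the generalized TAP free energy, arXiv:2607.29330.
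- [BY] C. Brennecke, H.-T. Yau, The replica symmetric formula for the SK model revisited, arXiv:2109.07354.
- [CGKLM] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine, J.-C. Mourrat, One-sided large deviations for the ground-state energy of spin glasses, arXiv:2603.06368.
- [CPS] W.-K. Chen, D. Panchenko, E. Subag, The generalized TAP free energy, arXiv:1812.05066.
- [DS] J. Ding, N. Sun, Capacity lower bound for the Ising perceptron, STOC 2019.
- [G] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Commun. Math. Phys. 233 (2003).
- [JT1] A. Jagannath, I. Tobasco, A dynamic programming approach to the Parisi functional, Proc. Amer. Math. Soc. 144 (2016).
- [JT2] A. Jagannath, I. Tobasco, Some properties of the phase diagram for mixed $p$-spin glasses, Probab. Theory Relat. Fields 167 (2017).
- [L1] P. Lopatto, Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756.
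- [L2] P. Lopatto, Parisi measure of the Sherrington–Kirkpatrick model with external field, arXiv:2610.00127.
- [L3] P. Lopatto, Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model, arXiv:2604.11921.
- [M] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, FOCS 2019.
- [P] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.
- [PV] G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab. 46 (2018).
- [S] M. Sellke, Optimizing mean field spin glasses with external field, arXiv:2105.03506.
- [T1] M. Talagrand, The Parisi formula, Ann. of Math. 163 (2006).
- [T2] M. Talagrand, Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis, J. Stat. Phys. 126 (2007).
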